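\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The message cost of stability under symmetric dispatching\\ in heterogeneous service systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher with finite memory routes a renewal stream of jobs, of rate $\lambda n$ with $\lambda<1$ and with i.i.d.\ sizes of mean one, to $n\geq5$ servers whose rates $\mu_1,\dots,\mu_n$ add up to $n$. Gamarnik, Tsitsiklis and Zubeldia proved that some rate vectors cannot be stabilized by any weakly symmetric policy with $o(\log n)$ bits of memory and message rate $o(n^2)$. We determine which vectors can be stabilized, and at what cost. Our constructions assume that the interarrival times have unbounded support.

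First, we give a formula for the smallest message rate with which a weakly symmetric policy with fewer than $\log_2 n$ bits can stabilize a given $\mu$. It is exact for memoryless policies, and exact up to a factor $(n-2)/(n-1)$ otherwise. It shows that a ratio of fastest to slowest rate that is linear in the number of messages per job can force instability, where the earlier proof needed an exponential ratio. Second, for each small $\epsilon>0$ we construct one policy with $\log_2\log n+O(1)$ bits that is stable for all $\mu$ and, for each $\mu$, makes at most $(1+\epsilon)d^*+\epsilon$ queries per job, where $d^*$ is the optimal number for $\mu$ at load $\lambda+\epsilon$. Third, for weakly symmetric policies with $M<n$ memory states, the best possible worst-case ratio between the number of queries per job and $1+d^*$ is $\Theta(n^{1/M})$. Hence the memory of our policy is optimal up to a constant number of bits.
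\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
Large computing facilities are assembled from machines of different speeds, and the dispatcher that feeds them may not know which machines are the fast ones. If it treats all of them alike, the slow ones are overloaded. It can avoid this by asking servers about their state, or by remembering earlier answers. Both remedies become expensive as the system grows.

Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ} studied the resources needed for a policy to be \emph{maximally stable}, that is, stable for every way of dividing a given total capacity among $n$ servers. Their main negative result concerns policies that have no built-in preference among the servers, called weakly symmetric. With $o(\log n)$ bits of memory and a message rate $\alpha\in o(n^2)$, the stability regions of all such policies lie in a common proper subset of the set of rate vectors.

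That theorem does not say what the subset is. Its proof excludes vectors in which half of the servers have a rate that is exponentially small in $\alpha/n$, and leaves the other vectors undecided. In this paper we identify the subset. We then ask whether a dispatcher that does not know the rates can do as well as one designed for them, and find that the answer is governed by a second memory threshold, of order $\log\log n$ bits.

\subsection{Previous work}
The Power-of-$d$-Choices policy \cite{Mitz,VDK} sends each job to the shortest of $d$ randomly sampled queues. With unequal servers it can be unstable. Stability criteria for policies of this kind go back to Foss and Chernova \cite{FC}. Hurtado-Lange and Maguluri \cite{HM} showed, in discrete time, that for a fixed $d$ the policy is stable at all subcritical loads if and only if, for every $j$, the $j$ slowest servers hold at least a fraction $\binom jd/\binom nd$ of the capacity. Abdul Jaleel et al.\ \cite{AJ} give stability conditions for variants in which the dispatcher knows the speed class of each server before sampling.

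Storing server identities restores maximal stability \cite{SP,Atar}. For Poisson arrivals and exponential job sizes, \cite{GTZ} shows that one stored identity and an arbitrarily small message rate are enough. More recently, Luo and Zubeldia \cite{LZ1,LZ2} obtained stability conditions and heavy-traffic results for discrete-time policies that periodically rank the queues and act on the stored ranking. These papers, like \cite{FC,HM,AJ}, analyze specified policies or families of policies. We are not aware of earlier work that finds the least message rate for a given rate vector among all the small-memory policies of \cite{GTZ}.

We use several known ideas. The observation that symmetry and a small memory force uniform sampling is from \cite{GTZlower,GTZ}. Treating backlogs as prices, and balancing them against a running cost, is the MaxWeight and drift-plus-penalty method \cite{TE,Neely}. Xu and Zhong \cite{XZ} use episodic versions of MaxWeight to study memory requirements in a different model, and drift arguments over update cycles appear in \cite{LZ1,LZ2}. Rejecting an inspected server in favor of an uninspected one is known as thinning \cite{FG}; the version that compares with the mean load is studied in \cite{LSS}.

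\subsection{Our contribution}
We work in the model of \cite{GTZ}, with general renewal arrivals and general job sizes. For our constructions we assume that the interarrival times have unbounded support. We define a function $d^*(\mu,\lambda)$ of the rate vector and the load by a concave maximization problem, and prove the following for weakly symmetric policies and every $n\geq5$.

\begin{itemize}
\item[a)] With fewer than $n$ memory states, stability at $\mu$ requires at least $\frac{n-2}{n-1}d^*(\mu,\lambda)$ queries per job. Any number above $d^*(\mu,\lambda)$ is enough for a memoryless policy designed for $\mu$ (Theorem~\ref{thm:threshold}).
\item[b)] For fixed $\epsilon\in(0,1-\lambda]$, a single policy with $O(\log n)$ memory states is stable for all $\mu$ and makes at most $(1+\epsilon)d^*(\mu,\lambda+\epsilon)+\epsilon$ queries per job. It depends on the arrival and job size distributions, but not on $\mu$ (Theorem~\ref{thm:universal}).
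\item[c)] With $M<n$ memory states, the smallest $\rho\geq1$ for which one policy can stabilize every $\mu$ with $\rho\,(1+d^*(\mu,\lambda+\epsilon))$ queries per job is of order $n^{1/M}$ (Theorem~\ref{thm:tradeoff}). Thus the number of states in b) has the optimal order.
\end{itemize}

Part a) contains Theorem 2.2 of \cite{GTZ} (we use the numbering of the arXiv version) and strengthens it in three ways, listed in Corollary~\ref{cor:explicit}. The memory bound $o(\log n)$ becomes any number of bits below $\log_2 n$. The message bound $o(n^2)$ becomes any rate below $2\lambda n(n-2)$. For $\alpha\in o(n^2)$, the destabilizing vector has all rates bounded away from zero, and a ratio of fastest to slowest rate of order $1+\alpha/n$.

\section{Model and main results}
We first recall the model and the class of policies of \cite{GTZ}, and then state our three theorems. The proofs are in the appendices.

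\subsection{Modeling assumptions}
There are $n\geq5$ servers, indexed by $[n]=\{1,\dots,n\}$, each with its own FIFO queue. Their rates form a vector in
\[
\Sigma_n=\Big\{\mu\in(0,\infty)^n:\ \sum_{i=1}^n\mu_i=n\Big\}.
\]
Arrivals form a delayed renewal process $A(\cdot)$ of rate $\lambda n$, where $\lambda\in(0,1)$. The job sizes $W_1,W_2,\dots$ are independent of the arrivals, and are i.i.d.\ copies of a positive random variable $W$ with $\E W=1$. We write
\[
c_W=\E\min\{W,1\}\in(0,1].
\]
The state $Q_i(t)$ of queue $i$ is the finite list of the remaining sizes of its jobs. Their sum is the workload $X_i(t)$. No moments beyond the first are assumed. The following condition is used only to prove that policies are stable.

\begin{assumption}\label{as:unbounded}
The interarrival time distribution has unbounded support.
\end{assumption}

\subsection{A general class of dispatching policies}
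The memory of the dispatcher has $M$ states, which corresponds to $\log_2M$ bits. A policy with $M=1$ is \emph{memoryless}. When job $k$ arrives and finds the memory in state $m_k$, three steps take place.
\begin{enumerate}
\item The dispatcher queries a set of servers $S_k=f_1(m_k,W_k,U_{1,k})$, and receives the observation $o_k=\{(Q_i,\mu_i,i):i\in S_k\}$. This costs $2|S_k|$ messages.
\item It sends the job to the server $D_k=f_2(m_k,W_k,o_k,U_{2,k})$, which need not belong to $S_k$.
\item It changes the memory state to $f_3(m_k,W_k,o_k,D_k,U_{3,k})$.
\end{enumerate}
Here $f_1,f_2,f_3$ are measurable, and the $U_{j,k}$ are independent uniform random variables. The framework of \cite{GTZ} also lets servers send messages between arrivals, which may cause further queries and memory updates. Our lower bounds allow all of this, since they use only that $W_k,U_{1,k},U_{2,k}$ are independent of each other and of the history up to the arrival of job $k$. Our own policies communicate only at arrivals.

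The \emph{message rate} is the limit superior, as $t\to\infty$, of the number of messages in $[0,t]$ divided by $t$. Bounds on it are meant almost surely. Making $q$ queries per job on average gives a message rate of $2\lambda nq$. A policy is \emph{stable at} $\mu$ if the Markov process formed by the queue states, the memory state and the time since the last arrival is positive Harris recurrent.

For a permutation $\sigma$ of $[n]$ and an observation $o$, let $\sigma o$ be the observation in which each label $i$ is replaced by $\sigma(i)$. The next condition is Assumption 2.1 of \cite{GTZ}.

\begin{assumption}[Weak symmetry]\label{as:sym}
For every permutation $\sigma$ of $[n]$ there is a permutation $\sigma_M$ of the memory states such that, for all $m,w,o$ and a uniform random variable $U$,
\[
\sigma\big(f_1(m,w,U)\big)\overset{d}{=}f_1\big(\sigma_M(m),w,U\big),\qquad
\sigma\big(f_2(m,w,o,U)\big)\overset{d}{=}f_2\big(\sigma_M(m),w,\sigma o,U\big).
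\]
\end{assumption}

\begin{remark}
Some condition of this kind is needed for a given rate vector to have a positive cost. Without it, the routing probabilities $\mu_i/n$ could be written into $f_2$, and $\mu$ would be stabilized with no messages and no memory.
\end{remark}

\subsection{The message threshold of a rate vector}
Suppose that a query costs $1$, and that a unit of work sent to server $i$ costs $y_i\geq0$. After sampling a set $S$, the dispatcher can choose the cheapest server in $S$, or a uniformly random server outside $S$. The corresponding expected prices are
\begin{equation}\label{eq:ab}
a(S)=\min_{i\in S}y_i,\qquad b(S)=\frac1{n-|S|}\sum_{i\notin S}y_i,
\end{equation}
with $a(\emptyset)=b([n])=\infty$. For $0\leq d\leq n$ and a uniformly random set $S$ of size $d$, let
\[
\phi_d(y)=\E\min\{a(S),b(S)\}.
\]
The least cost of a job of size $w$, and its average over job sizes, are
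\[
g_y(w)=\min_{0\leq d\leq n}\big\{d+w\,\phi_d(y)\big\},\qquad G(y)=\E\,g_y(W).
\]
Finally, for $\mu\in\Sigma_n$ and $\lambda\in(0,1]$, we define
\begin{equation}\label{eq:dstar}
d^*(\mu,\lambda)=\sup_{y\in\R_+^n}\Big\{G(y)-\frac{\mu\cdot y}{\lambda n}\Big\}.
\end{equation}
Since $\phi_{n-1}(y)=\min_iy_i\leq\mu\cdot y/n$, we have $0\leq d^*\leq n-1$.

\begin{theorem}[Message threshold]\label{thm:threshold}
Let $n\geq5$, $\lambda\in(0,1)$ and $\mu\in\Sigma_n$.
\begin{itemize}
\item[(a)] Consider a weakly symmetric policy with $M<n$ memory states whose message rate at $\mu$ is at most $\alpha$, where
\[
\alpha<2\lambda n\,\frac{n-2}{n-1}\,d^*(\mu,\lambda).
\]
Then $\liminf_{t\to\infty}t^{-1}\sum_iX_i(t)>0$ almost surely, and the policy is not stable at $\mu$. If $M=1$, the factor $(n-2)/(n-1)$ can be omitted.
\item[(b)] Under Assumption~\ref{as:unbounded}, for every $\alpha>2\lambda n\,d^*(\mu,\lambda)$ there is a memoryless weakly symmetric policy that is stable at $\mu$ and has message rate at most $\alpha$ at every rate vector.
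\item[(c)] Under Assumption~\ref{as:unbounded}, for every $\alpha>0$ there is a weakly symmetric policy with $n$ memory states that is stable, with message rate at most $\alpha$, at every vector in $\Sigma_n$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:threshold}. Part (c) shows that the condition $M<n$ in part (a) is sharp. It carries the resource bounds of \cite[Theorem 2.1]{GTZ} over to general distributions, using a different policy. The factor $(n-2)/(n-1)$ is also sharp, already for $M=2$ (Remark~\ref{rem:parity}).

Let $\Gamma_n(\lambda,\alpha)$ be the set of $\mu\in\Sigma_n$ at which some weakly symmetric policy with fewer than $n$ memory states is stable with message rate at most $\alpha$. With $q=\alpha/(2\lambda n)$, and under Assumption~\ref{as:unbounded}, the theorem states that
\begin{equation}\label{eq:region}
\big\{\mu:\ d^*(\mu,\lambda)<q\big\}\ \subset\ \Gamma_n(\lambda,\alpha)\ \subset\ \Big\{\mu:\ d^*(\mu,\lambda)\leq\frac{n-1}{n-2}\,q\Big\}.
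\end{equation}
Estimating $d^*$ gives explicit statements in terms of the ratio $K(\mu)=\max_i\mu_i/\min_i\mu_i$.

\begin{corollary}\label{cor:explicit}
Let $n\geq5$ and $q=\alpha/(2\lambda n)$.
\begin{itemize}
\item[(a)] If $q<n-2$, then $\Gamma_n(\lambda,\alpha)\neq\Sigma_n$.
\item[(b)] If $q+1\leq c_Wn/4$, then there is a vector $\mu\in\Sigma_n\setminus\Gamma_n(\lambda,\alpha)$ with
\[
\min_i\mu_i=\frac{\lambda c_W}8\qquad\text{and}\qquad K(\mu)\leq\frac{64\,(q+1)}{\lambda c_W^2}.
\]
\item[(c)] Under Assumption~\ref{as:unbounded}, $\Gamma_n(\lambda,\alpha)$ contains every $\mu$ with $K(\mu)\leq q-1$, and it equals $\Sigma_n$ if $q>n-1$.
\end{itemize}
\end{corollary}

\subsection{A single policy for all rate vectors}
The policy of Theorem~\ref{thm:threshold}(b) is designed for one vector $\mu$: it knows the list of rates, though not which server has which. We now remove this knowledge.

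\subsubsection{Policy description}
Each server has a price, which is a slowly increasing function of its workload, plus a surcharge if its rate is extremely small. The dispatcher has a fixed dictionary of $O(\log n)$ memoryless rules. A rule specifies how many servers to sample for a job of a given size, and when to reject the whole sample in favor of a random server outside it. The memory holds the index of the rule in use. At rare random times the dispatcher queries all servers, and switches to a rule whose cost at the current price vector $y$ is close to $G(y)$. The full specification is in Appendix~\ref{app:universal}.

\subsubsection{Main result}
\begin{theorem}[Near-optimal message rate at every rate vector]\label{thm:universal}
Let $\lambda\in(0,1)$ and $\epsilon\in(0,1-\lambda]$, and let Assumption~\ref{as:unbounded} hold. There is a constant $C$, depending only on $\epsilon$ and the law of $W$, with the following property. For every $n\geq5$ there is a weakly symmetric policy with at most $C\log n$ memory states which, at every $\mu\in\Sigma_n$, is stable and has message rate at most
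\[
2\lambda n\big[(1+\epsilon)\,d^*(\mu,\lambda+\epsilon)+\epsilon\big].
\]
\end{theorem}

The policy may depend on $n$, $\epsilon$ and the arrival and job size distributions. The main step of the proof is to show that $O(\log n)$ rules suffice to approximate $G(y)$ on the whole of $\R_+^n$, in a way that tolerates outdated prices.

\subsection{Memory versus messages tradeoff}
Let $\rho\geq1$ and $\epsilon\in(0,1-\lambda]$. We call a policy \emph{$(\rho,\epsilon)$-efficient} if, at every $\mu\in\Sigma_n$, it is stable and has message rate at most
\[
2\lambda n\,\rho\,\big[1+d^*(\mu,\lambda+\epsilon)\big].
\]

\begin{theorem}[Cost of not knowing the rates]\label{thm:tradeoff}
Let $n\geq5$, $1\leq M<n$, $\lambda\in(0,1)$ and $\epsilon\in(0,1-\lambda]$.
\begin{itemize}
\item[(a)] If a weakly symmetric policy with $M$ memory states is $(\rho,\epsilon)$-efficient, then
\[
\rho\geq\frac{\lambda c_W^2}{69}\,n^{1/M}.
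\]
\item[(b)] Under Assumption~\ref{as:unbounded}, there is a weakly symmetric policy with $M$ memory states that is $(Cn^{1/M},\epsilon)$-efficient, where $C$ depends only on $\epsilon$ and the law of $W$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:tradeoff}. By part (a), a bounded $\rho$ requires $\Omega(\log n)$ states. The policy of Theorem~\ref{thm:universal} is $(1+\epsilon,\epsilon)$-efficient, so its memory is optimal up to a constant number of bits. Table~\ref{tab:summary} collects the three regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Bits of memory & Queries per job of a maximally stable policy & Result\\
\hline
$\log_2M$, with $M<n$ & $1+d^*$, up to a best factor $\Theta(n^{1/M})$ & Theorem~\ref{thm:tradeoff}\\
$\log_2\log n+O(1)$ & at most $(1+\epsilon)d^*+\epsilon$ & Theorem~\ref{thm:universal}\\
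$\log_2n$ & arbitrarily few & Theorem~\ref{thm:threshold}(c)\\
\hline
\end{tabular}
\caption{Weakly symmetric policies under Assumption~\ref{as:unbounded}, with $d^*=d^*(\mu,\lambda+\epsilon)$. With fewer than $\log_2n$ bits, at least $\frac{n-2}{n-1}d^*(\mu,\lambda)$ queries per job are needed at every $\mu$.}
\label{tab:summary}
\end{table}

\section{Conclusions and future work}
For a weakly symmetric dispatcher, memory matters at two separate scales. Up to about $\log_2\log n$ bits, it lets the dispatcher adapt its sampling effort to the heterogeneity that it faces. Further memory brings almost nothing, in the sense of Theorems~\ref{thm:threshold}(a) and~\ref{thm:universal}, until there is room for one server identity. At that point the required message rate drops to an arbitrarily small value.

Two questions remain.
\begin{itemize}
\item[(i)] Theorems~\ref{thm:universal} and~\ref{thm:tradeoff}(b) compare a policy with the optimum at load $\lambda+\epsilon$. We do not know how much memory is needed to compete with the optimum at load $\lambda$ itself.
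\item[(ii)] The policy of Theorem~\ref{thm:universal} saves messages by letting the workloads become large, and we give no bound on its delay. How must the delay grow as the message rate decreases to the threshold?
\end{itemize}

\appendix

\section{Auxiliary results}

\subsection{Bounds on prices}
Let $\chi_d(y)=\E\,a(S)$, where $S$ is uniform of size $d$. Then
\begin{equation}\label{eq:sandwich}
\chi_{d+1}(y)\leq\phi_d(y)\leq\chi_d(y)\quad(0\leq d<n),\qquad
\phi_{n-1}(y)=\phi_n(y)=\chi_n(y)=\min_iy_i .
\end{equation}
Only the first inequality needs a proof. If $j$ is uniform outside $S$, then $S\cup\{j\}$ is uniform of size $d+1$, and $\E[\min\{a(S),y_j\}\mid S]\leq\min\{a(S),b(S)\}$.

\begin{lemma}\label{lem:ratio}
For all $\mu\in\Sigma_n$ and $\lambda\in(0,1]$, we have $d^*(\mu,\lambda)\leq\lceil K(\mu)\rceil$.
\end{lemma}
\begin{proof}
Let $d=\lceil K(\mu)\rceil$. We may assume that $d\leq n$. If $S$ is uniform of size $d$, and $T\subset[n]$ has $(1-v)n$ elements, then
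\[
\PP(S\subset T)\leq(1-v)^d\leq\frac{1-v}{1+(d-1)v}\leq\frac{1-v}{1-v+K(\mu)v}\leq\frac1n\sum_{i\in T}\mu_i .
\]
Taking $T=\{i:y_i>t\}$ and integrating over $t\geq0$ gives $\chi_d(y)\leq\mu\cdot y/n$. Hence $G(y)\leq d+\mu\cdot y/(\lambda n)$ for every $y$.
\end{proof}

We will test policies on the following vectors. Put $s=\lambda c_W/8$. For $1\leq r<n$, let $\mu^{(r)}\in\Sigma_n$ give rate $s$ to the last $n-r$ servers, and divide the remaining capacity equally among the first $r$. Let $e^{(r)}$ be the indicator vector of the last $n-r$ servers. We have
\begin{equation}\label{eq:Kr}
K\big(\mu^{(r)}\big)\leq\frac n{rs},\qquad \mu^{(r)}\cdot e^{(r)}\leq ns .
\end{equation}
A uniform set of size $d+1$ meets the first $r$ servers with probability at most $(d+1)r/n$. So \eqref{eq:sandwich} implies that, for $0\leq d\leq n$ and $w\geq0$,
\begin{equation}\label{eq:slow}
w\,\phi_d\big(e^{(r)}\big)\geq w\Big(1-\frac{(d+1)r}n\Big)^+\geq\min\{w,1\}-\frac{(d+1)r}n .
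\end{equation}

\subsection{Consequences of symmetry and limited memory}
The next lemma is a nonasymptotic form of the uniformity statements in \cite{GTZlower,GTZ}, which assume $o(\log n)$ bits and samples of size $o(n)$.

\begin{lemma}\label{lem:uniform}
Consider a weakly symmetric policy with $M<n$ memory states, and fix $m$ and $w$.
\begin{itemize}
\item[(i)] Given its size, the set $f_1(m,w,U)$ is uniformly distributed.
\item[(ii)] If $o$ is an observation of a set $S$ with $|S|\neq n-2$, then $\PP(f_2(m,w,o,U)=j)$ is the same for all $j\notin S$. If $M=1$, this also holds for $|S|=n-2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Pi_m$ be the pair of functions
\[
(w,S)\mapsto\PP\big(f_1(m,w,U)=S\big),\qquad(w,o,j)\mapsto\PP\big(f_2(m,w,o,U)=j\big).
\]
A permutation $\sigma$ acts on such pairs by replacing the arguments $S,o,j$ with $\sigma^{-1}S,\sigma^{-1}o,\sigma^{-1}j$. Assumption~\ref{as:sym} says that $\sigma\Pi_m=\Pi_{\sigma_M(m)}$. The orbit of $\Pi_m$ therefore has at most $M$ elements. Since $M!<n!$, the action of the symmetric group on this orbit has a nontrivial kernel. For $n\geq5$, every nontrivial normal subgroup of the symmetric group contains the alternating group. Thus every even permutation fixes $\Pi_m$.

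Even permutations act transitively on the sets of a given size, which proves (i). If $|S|\leq n-3$, then the $3$-cycles supported outside $S$ fix $o$ and act transitively on $[n]\setminus S$, which proves (ii). For $|S|\geq n-1$ there is nothing to prove. If $M=1$, then all permutations fix $\Pi_m$, and a transposition handles $|S|=n-2$.
\end{proof}

Define $d_k=|S_k|$, except that $d_k=n-1$ when $|S_k|=n-2$ and $M>1$.

\begin{lemma}\label{lem:growth}
Consider a weakly symmetric policy with $M<n$ memory states. For every $\mu\in\Sigma_n$ and $y\in\R_+^n$, almost surely,
\[
\liminf_{t\to\infty}\frac{y\cdot X(t)}t\ \geq\ \lambda n\,\liminf_{j\to\infty}\frac1j\sum_{k=1}^jW_k\,\phi_{d_k}(y)\ -\ \mu\cdot y .
\]
\end{lemma}
\begin{proof}
Let $\mathcal G_k$ be generated by the history up to the arrival of job $k$, together with $W_k$ and $|S_k|$. Given $\mathcal G_k$, the set $S_k$ is uniform of its size, by Lemma~\ref{lem:uniform}(i). If $d_k=|S_k|$, then Lemma~\ref{lem:uniform}(ii) gives $\E[y_{D_k}\mid\mathcal G_k,S_k]\geq\min\{a(S_k),b(S_k)\}$. Otherwise $\phi_{d_k}(y)=\min_iy_i$. In both cases,
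\begin{equation}\label{eq:condprice}
\E[y_{D_k}\mid\mathcal G_k]\geq\phi_{d_k}(y).
\end{equation}
Let $\xi_k=W_k\big(y_{D_k}-\E[y_{D_k}\mid\mathcal G_k]\big)$. The variables $\xi_k\one\{W_k\leq k\}$ are martingale differences. Since $\E W<\infty$, we have $\sum_kk^{-2}\E[W^2;W\leq k]<\infty$, and almost surely $W_k\leq k$ for all large $k$. The martingale strong law gives $j^{-1}\sum_{k\leq j}\xi_k\to0$. The lemma now follows from \eqref{eq:condprice}, from $A(t)/t\to\lambda n$, and from
\[
y\cdot X(t)\geq\sum_{k\leq A(t)}W_k\,y_{D_k}-t\,\mu\cdot y.\qedhere
\]
\end{proof}

A positive Harris recurrent system returns, almost surely and at arbitrarily large times, to some set on which the total workload is bounded. So a policy is unstable whenever the right-hand side in Lemma~\ref{lem:growth} is almost surely positive.

\subsection{A stability criterion}\label{app:drift}
Fix $\mu\in\Sigma_n$ and $\delta\in(0,1]$. We say that a policy \emph{operates in cycles of parameter $\delta$} if it communicates only at arrivals and, after an almost surely finite number of jobs, the jobs are divided into consecutive cycles with two properties.
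\begin{itemize}
\item The numbers of jobs in the cycles are i.i.d.\ geometric on $\{1,2,\dots\}$ with mean $1/\delta$, independently of the job sizes and interarrival times.
\item From the first job of a cycle onward, the samples, destinations and new memory states depend on the past only through the workload vector $x$ found by that job.
\end{itemize}
The vectors $x$ then form a Markov chain, and we write $\E_x$ for expectation over a cycle that starts from $x$. Number the jobs of this cycle $1,\dots,N$, let $\tau_k$ be the time from job $k$ to the next arrival, and put
\[
\Xi=\sum_{k=1}^N(W_k+n\tau_k).
\]
The law of $(N,\Xi)$ does not depend on $\mu$ or $x$, and $\E[N\Xi]<\infty$.

Choose numbers $v_j\geq2^j$ with $\E[\Xi\min\{\Xi/v_j,1\}]\leq2^{-j}$, and let $h(v)=\sum_{j\geq1}\min\{v/v_j,1\}$. This function is concave, strictly increasing and unbounded, with $h(0)=0$, $h(v)\leq v$ and $\E[\Xi h(\Xi)]\leq1$. For a parameter $V\geq1$, define
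\[
p_i=p_i(x)=h(x_i/V),\qquad\Delta=h(\Xi/V).
\]
During a cycle each workload stays within $\Xi$ of its initial value. Since $h$ is subadditive,
\begin{equation}\label{eq:stale}
\|p(X(t))-p(x)\|_\infty\leq\Delta\quad\text{throughout the cycle.}
\end{equation}
By dominated convergence,
\begin{equation}\label{eq:Vlimit}
\E[\Xi\Delta]\to0\quad\text{and}\quad\E[N\Delta]\to0\qquad\text{as }V\to\infty.
\end{equation}

\begin{lemma}\label{lem:drift}
Let Assumption~\ref{as:unbounded} hold, and let a policy operate in cycles of parameter $\delta$. Suppose that there are $V\geq1$, $\beta\geq0$ and $\zeta>0$ such that, for all $x\in\R_+^n$,
\begin{equation}\label{eq:drifthyp}
\delta\,\E_x\sum_{k=1}^N\big(|S_k|+W_k\,p_{D_k}(x)\big)\leq\beta+(1-\zeta)\frac{\mu\cdot p(x)}{\lambda n}.
\end{equation}
Then the policy is stable at $\mu$, with message rate at most $2\lambda n\big(\beta+\delta\E[\Xi\Delta]\big)$.
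\end{lemma}
\begin{proof}
Let $\Psi(x)=\sum_i\int_0^{x_i}h(v/V)\,dv$, and let $X'$ be the workload vector at the start of the next cycle. By \eqref{eq:stale}, job $k$ increases $\Psi$ by at most $W_k(p_{D_k}+\Delta)$. Between arrivals, $\Psi$ decreases at rate $\sum_i\mu_ih(X_i(t)/V)\geq\mu\cdot p-n\Delta$; this is valid in the presence of idle servers because $h(0)=0$. Since $\E\sum_{k\leq N}\tau_k=1/(\delta\lambda n)$, we obtain, with $\beta'=\beta+\delta\E[\Xi\Delta]$,
\begin{equation}\label{eq:drift}
\E_x\Psi(X')-\Psi(x)+\E_x\sum_{k=1}^N|S_k|\leq\frac1\delta\Big(\beta'-\zeta\,\frac{\mu\cdot p(x)}{\lambda n}\Big).
\end{equation}
The right-hand side is at most $-1$ outside a bounded set. On that bounded set,
\[
\PP_x(X'=0)\geq\delta\,\PP\Big(\tau_1\min_i\mu_i>W_1+\max_ix_i\Big)
\]
is bounded away from zero, by Assumption~\ref{as:unbounded}. Hence, for a large constant $L$, the function $\Psi(x)+L\one\{x\neq0\}$ has drift at most $-1$ at every $x\neq0$, and finite drift at $0$. By Foster's criterion, the number $\nu\geq1$ of cycles until the chain next visits $0$ has finite mean from every $x$.

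The full process regenerates whenever the first job of a cycle finds the system empty. This happens almost surely from every initial state. By Wald's identity, the mean time between regenerations is $\E_0\nu/(\delta\lambda n)<\infty$. The process is therefore positive Harris recurrent.

Finally, start from $0$, sum \eqref{eq:drift} over the first $\min\{\nu,j\}$ cycles, and let $j\to\infty$. Since $\Psi\geq0=\Psi(0)$, the mean number of queries between regenerations is at most $\beta'\,\E_0\nu/\delta$. The renewal reward theorem gives the bound on the message rate.
\end{proof}

When only stability is needed, we take $V=1$ and $\beta=n$. It is then enough to bound the price terms in \eqref{eq:drifthyp} by $(1-\zeta)\mu\cdot p/(\lambda n)$.

\section{Proofs of Theorem \ref{thm:threshold} and Corollary \ref{cor:explicit}}\label{app:threshold}

\subsection{Instability below the threshold}
Let $q'=\frac{n-1}{n-2}\cdot\frac\alpha{2\lambda n}$, or $q'=\frac\alpha{2\lambda n}$ if $M=1$. The bound on the message rate and the definition of $d_k$ give $\limsup_jj^{-1}\sum_{k\leq j}d_k\leq q'$. By hypothesis $q'<d^*(\mu,\lambda)$, so there is a vector $y$ with $G(y)-\mu\cdot y/(\lambda n)>q'$.

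By definition, $W_k\phi_{d_k}(y)\geq g_y(W_k)-d_k$. Lemma~\ref{lem:growth} and the strong law of large numbers yield
\[
\liminf_{t\to\infty}\frac{y\cdot X(t)}t\geq\lambda n\big(G(y)-q'\big)-\mu\cdot y>0.
\]
This proves Theorem~\ref{thm:threshold}(a).

\subsection{Stability above the threshold}
Let $q=\alpha/(2\lambda n)>d^*(\mu,\lambda)$. We first find a suitable routing scheme that uses the labels of the servers, and then remove the labels.

A \emph{pure scheme} consists of a measurable function $w\mapsto d(w)\in\{0,\dots,n\}$ and an action for every $S\subset[n]$. An action is a member of $S$ or, when $S\neq[n]$, the instruction to choose uniformly outside $S$. For a job of size $w$, the scheme samples a uniform set of size $d(w)$ and takes the corresponding action. Let $z=\E\,d(W)$, and let $\ell_i=\E[W\one\{D=i\}]$, where $D$ is the destination. The pairs $(z,\ell)$ produced by finite mixtures of pure schemes form a convex set $\mathcal K\subset\R^{1+n}$.

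We claim that $\mathcal K$ meets the open convex set $\{(z,\ell):z<q,\ \ell_i<\mu_i/(\lambda n)\text{ for all }i\}$. Otherwise, the separation theorem gives a nonzero pair $(\kappa,y)\in\R_+\times\R_+^n$ with
\[
\kappa z+y\cdot\ell\geq\kappa q+\frac{\mu\cdot y}{\lambda n}\qquad\text{for all }(z,\ell)\in\mathcal K.
\]
If $\kappa=0$, the scheme that samples all servers and chooses a cheapest one violates this inequality, since $\min_iy_i\leq\mu\cdot y/n<\mu\cdot y/(\lambda n)$. So we may take $\kappa=1$. The pure scheme that attains the minima in the definitions of $\phi_d$ and $g_y$ has $z+y\cdot\ell=G(y)$. This gives $d^*(\mu,\lambda)\geq q$, a contradiction.

Fix a mixture whose pair $(z,\ell)$ lies in the open set. To implement it without memory, $f_1$ draws a pure scheme and a sample $S$. Then $f_2$ draws the pure scheme again, from its conditional law given $w$ and $|S|$. This leaves the joint law of the size, the scheme and the sample unchanged.

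To remove the labels, $f_2$ draws a uniformly random injection $\iota:S\to[n]$ among those for which $\mu_{\iota(i)}$ equals the rate reported by server $i$, for all $i\in S$. If the action for $\iota(S)$ is the member $\iota(i)$, the job goes to $i$. If the action is to choose outside, the job goes to a uniform server outside $S$. If there is no such injection, the job goes to a uniform server in $[n]$. This policy is weakly symmetric, and its message rate is $2\lambda nz<\alpha$ at every rate vector.

When the rate vector is $\mu$, we can realize $\iota$ as the restriction to $S$ of an independent permutation $\pi$, uniform among those that preserve $\mu$. Given its size, $\pi(S)$ is uniform and independent of $\pi$. The mean work per job sent to server $i$ is thus $\E\,\ell_{\pi(i)}<\mu_i/(\lambda n)$. Lemma~\ref{lem:drift}, with $\delta=1$, gives stability. This proves Theorem~\ref{thm:threshold}(b).

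\subsection{A policy with \texorpdfstring{$n$}{n} memory states}
We use the familiar policy of joining the least loaded server according to an occasionally refreshed snapshot (see, e.g., \cite{LZ2}). The memory holds one server label. With probability $\delta$, an arrival causes the dispatcher to query all servers and to store one with the least workload, breaking ties uniformly. In either case, the job is then sent to the stored server.

The policy is weakly symmetric, with $\sigma_M=\sigma$. Its message rate is $2\lambda n^2\delta$, which is at most $\alpha$ for small $\delta$. It operates in cycles of parameter $\delta$, and
\[
\delta\,\E_x\sum_{k=1}^NW_k\,p_{D_k}=\min_ip_i\leq\lambda\,\frac{\mu\cdot p}{\lambda n}.
\]
Lemma~\ref{lem:drift} proves Theorem~\ref{thm:threshold}(c).

\subsection{Proof of Corollary \ref{cor:explicit}}
Parts (a) and (b) use only the second inclusion in \eqref{eq:region}, which does not need Assumption~\ref{as:unbounded}.

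For (a), take $y=te^{(1)}$. The first inequality in \eqref{eq:slow} gives $g_y(w)\geq(n-1)\min\{1,wt/n\}$. Hence
\begin{equation}\label{eq:extreme}
d^*(\mu,\lambda)\geq(n-1)\,\E\min\{1,Wt/n\}-\frac t{\lambda n}\sum_{i\geq2}\mu_i .
\end{equation}
Choosing $t$ large, and then $\mu_2,\dots,\mu_n$ small, brings the right-hand side arbitrarily close to $n-1$. Since $\frac{n-1}{n-2}q<n-1$, part (a) follows.

For (b), take $y=(n/r)e^{(r)}$. By \eqref{eq:slow}, $g_y(w)\geq(n/r)\min\{w,1\}-1$. Together with \eqref{eq:Kr}, this gives
\[
d^*\big(\mu^{(r)},\lambda\big)\geq\frac{7c_W}8\cdot\frac nr-1.
\]
Let $r=\lfloor c_Wn/(4(q+1))\rfloor\geq1$. The right-hand side is then at least $\frac72(q+1)-1>\frac{n-1}{n-2}q$. Moreover $r\geq c_Wn/(8(q+1))$, so \eqref{eq:Kr} gives the stated bound on $K(\mu^{(r)})$.

Part (c) follows from \eqref{eq:region}, Lemma~\ref{lem:ratio}, and the bound $d^*\leq n-1$.

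\begin{remark}\label{rem:parity}
Under Assumption~\ref{as:unbounded}, the factor $(n-2)/(n-1)$ in Theorem~\ref{thm:threshold}(a) cannot be increased. Fix $\mu$ with distinct coordinates, and let the memory states be $\pm1$. Always sample $n-2$ servers uniformly. Their reported rates determine at most one injection $\iota$ as above; if there is none, dispatch uniformly. In state $m$, extend $\iota$ to the unique permutation $\pi$ of sign $m$, send the job to $\pi^{-1}(j)$ with probability $\mu_j/n$, and set the memory to $+1$. This policy is weakly symmetric, with $\sigma_M(m)=\operatorname{sgn}(\sigma)m$. At $\mu$, the permutation $\pi$ is the identity from the second job on, so the policy is stable by Lemma~\ref{lem:drift}. It makes $n-2$ queries per job, while by \eqref{eq:extreme} the vector $\mu$ can be chosen with $d^*(\mu,\lambda)$ arbitrarily close to $n-1$.
\end{remark}

\section{Proof of Theorem \ref{thm:universal}}\label{app:universal}
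In Subsection~\ref{app:dict} we construct the dictionary. In Subsection~\ref{app:policy} we define the prices and apply Lemma~\ref{lem:drift}.

\subsection{A small dictionary of rules}\label{app:dict}
Suppose that every server has a price, and that the servers in a proper subset $H$ of $[n]$ are \emph{marked}. Marks will later identify the extremely slow servers. A \emph{rule} samples a uniform set $S$, whose size is a function of the job size, and reads the prices and marks of the servers in $S$. Based on these and on the job size, and without using labels, it does one of two things. It \emph{stays}, sending the job to a cheapest server in $S$ with ties broken uniformly. Or it \emph{leaves}, sending the job to a uniform server outside $S$.

A rule will be selected for a price vector $y$, and used later, when the prices have moved to some $y'$.

\begin{proposition}\label{prop:dict}
For every $\eta\in(0,1)$ there are constants $C$ and $n_0$, depending only on $\eta$ and the law of $W$, such that for every $n\geq n_0$ there are a number $R\geq1$ and a set of at most $C\log n$ rules with the following property. To each pair $(y,H)$, with $y\in\R_+^n$, $H\subsetneq[n]$ and $y_i\geq R$ for all $i\in H$, one can measurably assign a rule from the set such that, when the rule reads the marks $H$ and any prices $y'\in\R_+^n$, its sample $S$ and destination $D$ satisfy
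\begin{equation}\label{eq:dict}
\E\big[|S|+Wy_D\big]\leq(1+3\eta)G(y)+3\eta+2\omega+\one\{\omega>\eta/2\}\max_{i\notin H}y_i,
\end{equation}
where $\omega=\|y'-y\|_\infty$.
\end{proposition}

\begin{proof}
Throughout, ``bounded'' means bounded in terms of $\eta$ and the law of $W$. We write $g=g_y$, $\phi_d=\phi_d(y)$ and $G=G(y)$. The function $g$ is concave and nondecreasing, with $g(0)=0$. Hence $g(w)/w$ is nonincreasing, and
\begin{equation}\label{eq:g}
\min\{w,1\}\,g(1)\leq g(w)\leq\max\{w,1\}\,g(1),\qquad c_W\,g(1)\leq G.
\end{equation}

\medskip\noindent\emph{Step 1: rounding the job sizes.}
Choose $\theta\geq2$ with $\PP(W<1/\theta)+\E[W;W>\theta]\leq\eta c_W$. Fix a finite grid in $[1/\theta,\theta]$ that contains both endpoints, and in which consecutive points have ratio at most $1+\eta$. For each grid point $v$, let $d(v)$ be the smallest minimizer in the definition of $g(v)$. For any other $w$, let $d(w)=d(v)$, where $v$ is the smallest grid point above $w$, or $v=\theta$ if $w>\theta$. Then
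\[
d(w)+w\phi_{d(w)}\leq
\begin{cases}
g(1/\theta)\leq g(1), & w<1/\theta,\\
g(v)\leq(1+\eta)g(w), & 1/\theta\leq w\leq\theta,\\
(w/\theta)g(\theta)\leq w\,g(1), & w>\theta.
\end{cases}
\]
By \eqref{eq:g} and the choice of $\theta$,
\begin{equation}\label{eq:step1}
\E\big[d(W)+W\phi_{d(W)}\big]\leq(1+2\eta)G.
\end{equation}
Also, at every grid point $v$,
\begin{equation}\label{eq:gridbounds}
d(v)\leq g(v)\leq\theta g(1),\qquad\phi_{d(v)}\leq g(v)/v\leq\theta g(1).
\end{equation}

\medskip\noindent\emph{Step 2: the case $\eta c_Wg(1)\geq1$.}
Let $\ell\geq1$ be the power of two with $\ell\leq\eta c_Wg(1)<2\ell$. Let $d^+(w)$ be the smaller of $n$ and the least multiple of $\ell$ that is strictly larger than $d(w)$. The rule samples $d^+(w)$ servers and always stays.

We have $d^+(w)\leq d(w)+\ell\leq d(w)+\eta G$. By \eqref{eq:sandwich}, $\chi_{d^+(w)}(y)\leq\phi_{d(w)}$. A server in $S$ that is cheapest for $y'$ has $y$-price at most $a(S)+2\omega$. So \eqref{eq:dict} follows from \eqref{eq:step1}.

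By \eqref{eq:gridbounds}, $d(v)/\ell\leq2\theta/(\eta c_W)$, so each value of $\ell$ gives a bounded number of rules. All values $\ell\geq n$ give the same rule. This case therefore uses $O(\log n)$ rules.

\medskip\noindent\emph{Step 3: the rule in the case $\eta c_Wg(1)<1$.}
Now an additional query is no longer negligible, and the rule must sometimes leave. Let $B=\lceil\theta/(\eta c_W)\rceil$. By \eqref{eq:gridbounds}, every value $d$ of the function $d(\cdot)$ satisfies $d\leq B$ and $\phi_d\leq B$. Consequently, with $a$ and $b$ as in \eqref{eq:ab},
\begin{equation}\label{eq:pointwise}
\min\{a(S),b(S)\}\leq\binom nd\phi_d\leq Bn^d\qquad\text{for every $S$ of size $d$.}
\end{equation}
Take $n_0\geq\max\{2B,2/\eta\}$, and define
\[
R_d=(B+1)n^{d+1},\qquad R=R_B,\qquad u=|H|.
\]
Every value $d$ of $d(\cdot)$ satisfies $u\leq d$. Otherwise, a set $S$ of $d$ marked servers would have $a(S)\geq R$ and $b(S)\geq R/n$, contradicting \eqref{eq:pointwise}.

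Let $\gamma\in(0,1/2]$ be a constant, to be fixed in Step 5. For $1\leq d\leq B$, put
\[
t_d=\sum_{i=1}^n\min\{y_i,R_d\}.
\]
Let $\hat t_d=\infty$ if $t_d>(d+1)R_d$. Otherwise, let $\hat t_d$ be the least number $(1+\gamma)^j\geq t_d$ with $j\in\{0,1,\dots\}$.

The rule is determined by the function $d(\cdot)$, the number $u$, and the numbers $\hat t_1,\dots,\hat t_B$. For a job of size $w$, it samples a set $S$ of $d=d(w)$ servers. If $d=0$, it leaves. Otherwise it computes
\[
a'=\min_{i\in S}y_i',\qquad b'=\frac1{n-d}\Big(\hat t_d-\sum_{i\in S}\min\{y_i',R_d\}\Big).
\]
It leaves if
\begin{itemize}
\item[(L1)] all servers in $S$ are marked, or
\item[(L2)] $S$ contains $u$ marked servers and $b'<a'$,
\end{itemize}
and it stays in all other cases.

We count these rules. The pair $(d(\cdot),u)$ takes a bounded number of values, and so does the set of $d\leq B$ with $R_d\leq\max_iy_i$. For $d$ in this set we have $t_d\geq R_d$, so $\hat t_d$ is either $\infty$ or one of at most $2+\log_{1+\gamma}(B+1)$ values. For all other $d$ we have $t_d=\sum_iy_i$, so the finite $\hat t_d$ among them are all equal. Their common value is a power of $1+\gamma$ between $1$ and $(1+\gamma)(B+1)R$. There are thus $O(\log n)$ rules in all.

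\medskip\noindent\emph{Step 4: the price paid for a given sample.}
Since $u\leq d$, the rule leaves only when all marked servers are in $S$. It stays only when $S$ contains an unmarked server. In both cases $y_D\leq\max_{i\notin H}y_i+2\omega$. Together with \eqref{eq:step1}, this proves \eqref{eq:dict} when $\omega>\eta/2$.

Assume from now on that $\omega\leq\eta/2$. By \eqref{eq:step1}, it remains to show that, for each value $d$ of $d(\cdot)$, a job with sample size $d$ satisfies
\begin{equation}\label{eq:goal}
\E\,y_D\leq\phi_d+3\eta.
\end{equation}
This is clear for $d=0$. Fix $d\geq1$, write $z_i=\min\{y_i,R_d\}$, and let
\[
a=a(S),\qquad b=b(S),\qquad\tilde b=\frac1{n-d}\sum_{i\notin S}z_i,\qquad\varepsilon_d=\frac{\hat t_d-t_d}{n-d}\in[0,\infty].
\]
We have $|a'-a|\leq\omega$. Since $d\leq n-d$, we also have $\tilde b+\varepsilon_d-\omega\leq b'\leq\tilde b+\varepsilon_d+\omega$. We claim that
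\begin{equation}\label{eq:claim}
\min\{a,\tilde b\}=\min\{a,b\},\qquad\E[y_D\mid S]\leq\min\{a,\tilde b+\varepsilon_d\}+2\omega .
\end{equation}

Suppose first that $\tilde b\geq R_d/n=(B+1)n^d$. As $b\geq\tilde b$, inequality \eqref{eq:pointwise} forces $a\leq Bn^d\leq\tilde b-1$. Then $a<R$, so (L1) fails. Also $b'\geq\tilde b-\omega>a+\omega\geq a'$, so (L2) fails. The rule stays, $y_D\leq a+2\omega$, and all three minima in \eqref{eq:claim} equal $a$.

Suppose next that $\tilde b<R_d/n$. Then every server outside $S$ has price below $R_d$. Hence $b=\tilde b$, and all marked servers are in $S$. There are three possibilities.
\begin{itemize}
\item If (L1) holds, then $\E[y_D\mid S]=\tilde b<R\leq a$.
\item If (L2) holds, then $\E[y_D\mid S]=\tilde b\leq b'+\omega<a+2\omega$.
\item If the rule stays, then $a'\leq b'$, and $y_D\leq a'+\omega=\min\{a',b'\}+\omega$.
\end{itemize}
In each of them \eqref{eq:claim} holds.

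If $\hat t_d=\infty$, then $\tilde b\geq(t_d-dR_d)/(n-d)\geq R_d/n$ for every $S$. So the first of the two situations always occurs, $y_D\leq\min\{a,b\}+2\omega$, and \eqref{eq:goal} follows.

\medskip\noindent\emph{Step 5: the effect of rounding $t_d$.}
Let $\hat t_d<\infty$, and put $\bar b=t_d/(n-d)$. Then
\[
\bar b\leq2(B+1)^2n^d,\qquad\varepsilon_d\leq\gamma\bar b+2/n\leq\gamma\bar b+\eta .
\]
In view of \eqref{eq:claim}, inequality \eqref{eq:goal} will follow if $\E\Lambda\leq\eta$, where
\[
\Lambda=\min\{a,\tilde b+\gamma\bar b\}-\min\{a,\tilde b\}.
\]
Let $F$ be the event $\{\tilde b<\bar b/2\}$, on which the sample holds more than half of the total $t_d$. Outside $F$ we have $\Lambda\leq2\gamma\min\{a,\tilde b\}$. On $F$ we use $\Lambda\leq\min\{a,\gamma\bar b\}$.

Number the servers so that $y_1\geq\dots\geq y_n$, and let $J$ be the largest index in $S$, so that $a=y_J$. On $F$, some $i\in S$ has $z_i>t_d/(2d)$. Since $iz_i\leq t_d$, this index satisfies $i<2d$. Let $L\geq4B^2$ be an integer. Given $J=j>L$, the other $d-1$ members of $S$ form a uniform subset of $[j-1]$. Therefore
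\[
\PP(F\mid J=j)\leq\frac{2d(d-1)}{j-1}\leq\frac{2B^2}L\leq\frac12 .
\]
It follows that $\E[\min\{a,\tilde b\}\mid J=j]\geq\frac12\min\{y_j,\bar b/2\}$, and hence that
\[
\E[\Lambda\one_F\mid J=j]\leq\frac{2B^2}L\min\{y_j,\gamma\bar b\}\leq\frac{4B^2}L\,\E\big[\min\{a,\tilde b\}\mid J=j\big].
\]
The remaining event $\{J\leq L\}$ has probability at most $(L/n)^d$. Since $\E\min\{a,\tilde b\}=\phi_d\leq B$, we conclude that
\[
\E\Lambda\leq\Big(2\gamma+\frac{4B^2}L\Big)B+\Big(\frac Ln\Big)^d\gamma\bar b
\leq\Big(2\gamma+\frac{4B^2}L\Big)B+2\gamma(B+1)^2L^B.
\]
Choosing first $L$ large and then $\gamma$ small, in terms of $B$ and $\eta$ only, makes this at most $\eta$. All parameters of the selected rule are Borel functions of $(y,H)$, so the proof is complete.
\end{proof}

\subsection{The policy and its analysis}\label{app:policy}
Let $\eta=\epsilon/7$, and apply Proposition~\ref{prop:dict}. For $n<n_0$ we use the policy of Theorem~\ref{thm:threshold}(c) with $\alpha=2\lambda n\epsilon$, which has fewer than $n_0$ states. So assume that $n\geq n_0$, and set
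\[
\delta=\eta/n,\qquad\mu_0=\eta\lambda/R.
\]
Let $h$ be the function of Subsection~\ref{app:drift} for this $\delta$. By \eqref{eq:Vlimit} and Markov's inequality, we can choose $V$, independently of $\mu$, so that
\begin{equation}\label{eq:V}
2\delta\E[N\Delta]+\delta\E[\Xi\Delta]\leq\eta,\qquad
\frac\delta{\mu_0}\,\E[N;\Delta>\eta/2]\leq\frac\eta{\lambda n}.
\end{equation}
Server $i$ is marked if $\mu_i<\mu_0$. Since $\mu_0<1$, the set $H$ of marked servers is a proper subset of $[n]$. The price of server $i$ is
\[
h(X_i/V)+R\,\one\{i\in H\}.
\]
Both the mark and the price can be computed from the answer to a query.

The memory has one state for each rule, and one further state $\star$. In state $\star$, the dispatcher queries all servers, sends the job to a cheapest one with ties broken uniformly, and stores the rule assigned to the observed pair $(y,H)$. In any other state, it applies the stored rule to the current prices. After every job, independently with probability $\delta$, the memory is overwritten with $\star$. Labels are never used, so the policy is weakly symmetric, with $\sigma_M$ the identity. It operates in cycles of parameter $\delta$, which start with the jobs that find the memory in state $\star$.

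Fix $\mu\in\Sigma_n$, and write $\lambda'=\lambda+\epsilon$ and $d^*=d^*(\mu,\lambda')$. Consider a cycle that starts from $x$, and let $y=p(x)+R\one_H$ be the initial price vector. We have
\[
p\leq y,\qquad\max_{i\notin H}y_i\leq\frac{\mu\cdot p}{\mu_0},\qquad\mu\cdot y\leq\mu\cdot p+\eta\lambda n.
\]
The last inequality and \eqref{eq:dstar} give
\begin{equation}\label{eq:Gbound}
G(y)\leq d^*+\eta+\frac{\mu\cdot p}{\lambda'n}.
\end{equation}

The first job of the cycle satisfies $\E_x[|S_1|+W_1y_{D_1}]=n+\min_iy_i\leq n+G(y)$. For $k\geq2$, the event $\{N\geq k\}$ and the prices $y'$ found by job $k$ are independent of the size of this job and of the randomization used to route it. By \eqref{eq:stale}, $\|y'-y\|_\infty\leq\Delta$ on that event. We apply \eqref{eq:dict} conditionally to each such job, and sum over $k$. This yields
\begin{align*}
\delta\,\E_x\sum_{k=1}^N\big(|S_k|+W_kp_{D_k}\big)
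&\leq\delta n+(1+3\eta)G(y)+3\eta+2\delta\E[N\Delta]+\delta\,\E[N;\Delta>\eta/2]\,\frac{\mu\cdot p}{\mu_0}\\
&\leq(1+3\eta)d^*+6\eta+2\delta\E[N\Delta]+\Big[(1+3\eta)\frac\lambda{\lambda'}+\eta\Big]\frac{\mu\cdot p}{\lambda n},
\end{align*}
where the second line uses \eqref{eq:V}, \eqref{eq:Gbound} and $1+3\eta\leq2$.

Since $\lambda'\leq1$, we have $\lambda/\lambda'\leq1-\epsilon$. The expression in square brackets is therefore at most $1-\epsilon+4\eta<1$. By Lemma~\ref{lem:drift} and \eqref{eq:V}, the policy is stable at $\mu$, and its message rate is at most
\[
2\lambda n\big[(1+3\eta)d^*+7\eta\big]\leq2\lambda n\big[(1+\epsilon)d^*+\epsilon\big].
\]
This proves Theorem~\ref{thm:universal}.

\section{Proof of Theorem \ref{thm:tradeoff}}\label{app:tradeoff}

\subsection{Each scale of heterogeneity needs its own memory state}
Consider a weakly symmetric $(\rho,\epsilon)$-efficient policy with $M<n$ states. Let $q_m=\E|f_1(m,W,U)|$ be the mean sample size in state $m$. This number does not depend on the rate vector. Recall that $s=\lambda c_W/8$. We claim that for every $r\in\{1,\dots,n-1\}$ there is a state $m$ with
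\begin{equation}\label{eq:window}
\frac{c_W}2<\frac{(q_m+2)\,r}n<\frac{4\rho}s+2 .
\end{equation}
Call a state \emph{light} if $(q_m+2)r/n\leq c_W/2$, and \emph{heavy} if $q_m\geq4\rho n/(rs)$. A state that is neither satisfies \eqref{eq:window}. Suppose then that every state is light or heavy, and run the policy at $\mu^{(r)}$.

By Lemma~\ref{lem:ratio} and \eqref{eq:Kr}, we have $1+d^*(\mu^{(r)},\lambda+\epsilon)\leq2+n/(rs)\leq2n/(rs)$. The variables $|S_k|-q_{m_k}$ are bounded martingale differences, so efficiency implies that, almost surely,
\[
\limsup_{j\to\infty}\frac1j\sum_{k=1}^jq_{m_k}\leq\frac{2\rho n}{rs}.
\]
The fraction of jobs that find a heavy state thus has limit superior at most $1/2$. The fraction that find a light state has limit inferior at least $1/2$.

Since $d_k\leq|S_k|+1$, inequality \eqref{eq:slow} gives
\[
W_k\,\phi_{d_k}\big(e^{(r)}\big)\geq\one\{m_k\text{ is light}\}\Big(\min\{W_k,1\}-\frac{(|S_k|+2)\,r}n\Big).
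\]
The right-hand side is bounded. Its conditional mean, given the history up to the arrival of job $k$, is at least $(c_W/2)\one\{m_k\text{ is light}\}$. By the martingale strong law and Lemma~\ref{lem:growth},
\[
\liminf_{t\to\infty}\frac{e^{(r)}\cdot X(t)}t\geq\lambda n\,\frac{c_W}4-ns>0 .
\]
This contradicts stability, and proves the claim.

Let $\ell=\lceil(8\rho/s+4)/c_W\rceil$, which is at least the ratio of the two bounds in \eqref{eq:window}. One state cannot satisfy \eqref{eq:window} for two different powers of $\ell$. If $\ell^M\leq n-1$, the values $r=1,\ell,\dots,\ell^M$ would need $M+1$ states. Therefore
\[
n^{1/M}\leq\ell\leq\frac{64\rho}{\lambda c_W^2}+\frac4{c_W}+1\leq\frac{69\rho}{\lambda c_W^2},
\]
where we used $\rho\geq1$. This proves part (a).

\subsection{A matching policy}
Let $\lambda_1=\lambda+\epsilon/2$, $\lambda'=\lambda+\epsilon$, and $d^*=d^*(\mu,\lambda')$. Call $d\in[n]$ \emph{adequate} for $\mu$ if
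\[
\chi_d(y)\leq\frac{\mu\cdot y}{\lambda_1n}\qquad\text{for all }y\in\R_+^n .
\]
This is a dual form of the capacity condition for Power-of-$d$-Choices at load $\lambda_1$; compare \cite{FC,HM}. The value $d=n$ is always adequate. For each $d$, the vectors for which $d$ is adequate form a closed subset of $\Sigma_n$.

Choose $\theta\geq1$ with $\E\min\{W,\theta\}\geq1-\epsilon/4$. We claim that
\begin{equation}\label{eq:inadequate}
d\leq\frac{4\theta}\epsilon\,d^*\qquad\text{whenever $d$ is not adequate for $\mu$.}
\end{equation}
Take $y$ with $\chi_d(y)>\mu\cdot y/(\lambda_1n)$, scaled so that $\chi_d(y)=d/\theta$. By \eqref{eq:sandwich}, $\phi_j(y)\geq\chi_d(y)$ for all $j<d$. Hence $g_y(w)\geq\min\{d,wd/\theta\}$. Since $\lambda_1/\lambda'\leq1-\epsilon/2$, we get
\[
d^*\geq\frac d\theta\Big(\E\min\{W,\theta\}-\frac{\lambda_1}{\lambda'}\Big)\geq\frac{\epsilon d}{4\theta},
\]
which is \eqref{eq:inadequate}.

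The policy has states $m=1,\dots,M$, with sample sizes $n_m=\lceil n^{m/M}\rceil$. In state $m$, the dispatcher queries all servers with probability $1/n$, and otherwise queries a uniform set of $n_m$ servers. It sends the job to a sampled server with the least workload, breaking ties uniformly. Whenever it has queried all servers it learns $\mu$, and it stores the least $m$ for which $n_m$ is adequate. The policy is weakly symmetric, with $\sigma_M$ the identity.

After the first full query, the memory remains forever in this state $m$. From then on the policy operates in cycles of parameter $1$, and
\[
\E_x[Wp_D]\leq\chi_{n_m}(p)\leq\frac\lambda{\lambda_1}\cdot\frac{\mu\cdot p}{\lambda n}.
\]
It is stable by Lemma~\ref{lem:drift}, and it makes at most $1+n_m$ queries per job on average.

If $m=1$, then $n_m\leq2n^{1/M}$. If $m>1$, then $n_{m-1}$ is not adequate, and \eqref{eq:inadequate} gives $n_m\leq2n^{1/M}n_{m-1}\leq(8\theta/\epsilon)n^{1/M}d^*$. In both cases
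\[
1+n_m\leq\frac{8\theta}\epsilon\,n^{1/M}\,(1+d^*).
\]
This proves part (b), with $C=8\theta/\epsilon$.

\end{document}
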